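# A $1/\sqrt K$ Threshold for Computing Open-Loop Equilibria of Two-Player Dynamic Influence Maximization Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic influence maximization game, in which players spend advertising budgets at $K$ campaign times on individuals whose opinions follow the DeGroot model. For linear utilities, open-loop equilibria are known to be efficiently computable when all players value the individuals identically. We let the values differ by a factor of up to $1+\delta$. For instances with polynomially bounded data, we show that i) with two players and $\delta\le 1/(3\sqrt K)$, an $\epsilon$-equilibrium can be found on every network in time polynomial in the instance size and $1/\epsilon$; ii) with two players, any fixed $K\ge2$, and $\delta\ge C/\sqrt K$ for an absolute constant $C$, the problem is PPAD-complete; and iii) with three players and two campaigns, it is PPAD-complete for every $\delta>0$.

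## I. Introduction

Firms and political parties that advertise over a social network must decide whom to target and when. An early advertisement has time to spread, but later campaigns may overwrite it. Competitors also rarely agree on what an individual is worth: a customer may be more profitable for one firm than for another, and a district may matter more to one party. It is therefore important to know whether methods for computing equilibrium strategies survive such disagreement.

Influence maximization was first studied as a static optimization problem [1], and static competitive versions with divisible budgets were solved in [2], [3]. A two-player game with repeated campaigns was proposed in [4]. The authors of [5] obtain offline and online equilibria for a variant with common values in which opinions are redrawn at each campaign. On the negative side, PPAD-hardness is known for discrete multiplayer Blotto games with player-specific values [6], [7], and for network Cournot competition [8]. Those games are static, and the results do not cover the game considered here.

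The closest work is that of Etesami [9], who showed that each player's opinion share is convex in the investments of its rivals. Consequently, no-regret dynamics find an open-loop equilibrium whenever the game is *socially concave* [10], which here means that some positively weighted sum of the payoffs is concave. Linear utilities with common values have this property. However, an arbitrarily small difference in values can destroy both social concavity and the weaker monotonicity condition in the style of Rosen [11].

We determine, up to a constant factor, how much the values can differ before the problem becomes hard. For two players and $K\ge 2$ campaigns, the tolerable relative difference is of order $1/\sqrt K$. For three or more players it is zero.

The positive result rests on a new identity. It shows that the Jacobian of the game becomes positive semidefinite once each optimality condition is weighted by an opinion-dependent mixture of the two players' stakes. We combine this with standard continuation [12]. The negative results reduce from Pure-Circuit [13] and, as in [14], encode a variable by two quantities with a nearly fixed sum. The new device there is a burst of closely spaced campaigns, which amplifies a small difference in values.

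Section II describes the game. Section III gives the algorithm for two players, and Section IV proves the hardness results. Section V concludes, and Appendix I contains three supporting lemmas.

## II. Influence Maximization Game

We use the model of [9]. There are $n$ individuals and $m$ players. Individual $i$ holds an opinion $x_{ij}(t)\ge0$ about player $j$, with $\sum_j x_{ij}(t)=1$. Campaigns take place at times $0\le t_1<\dots<t_K$, and the game ends at $t_{K+1}>t_K$. Between campaigns, $\dot{\boldsymbol x}=-L\boldsymbol x$, where $I-L$ is the stochastic adjacency matrix of a directed network. The transition matrices $\Phi_k=e^{-L(t_k-t_{k-1})}$ are stochastic [9, Lemma 2]. At campaign $k$, player $j$ invests $b_{ij}(k)\ge 0$ in individual $i$, and

$$x_{ij}(t_k^+)=\frac{x_{ij}(t_k)+b_{ij}(k)}{1+\sum_l b_{il}(k)}.\tag{1}$$

The investments of player $j$ may total at most $\beta_j>0$. Its payoff is

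$$U_j(\boldsymbol b)=\sum_{k=1}^{K+1}\boldsymbol\rho_j(k)'\boldsymbol x_j(t_k)-\lambda_j\sum_{k=1}^K\boldsymbol 1'\boldsymbol b_j(k),\tag{2}$$

where $\rho_{ij}(k)\ge0$ are its *values* and $\lambda_j>0$ is its *price* of advertising. These are the linear utilities of [9, Sec. IV-A], with player-specific values and without the factor $1/(K+1)$.

**Definition 1.** A feasible profile is an *$\epsilon$-equilibrium* if no player can gain more than $\epsilon$ by changing its own investment sequence. For $\epsilon=0$ it is an *open-loop equilibrium*.

**Definition 2.** The game is *$\delta$-aligned* if $\rho_{ij}(k)\le(1+\delta)\rho_{il}(k)$ for all $i,k$ and all players $j,l$.

Alignment does not restrict prices, budgets or initial opinions. In a $0$-aligned game $\sum_jU_j$ is affine, so the algorithm of [9] applies.

All data are rational. The *size* $N\ge2$ of an instance is an upper bound on its bit length and on $n$, $K$, $t_{K+1}$, $\lambda_j^{\pm1}$, $\beta_j^{\pm1}$ and $\sum_{i,k}\rho_{ij}(k)$.

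We call a pair $s=(i,k)$ with $k\le K$ a *slot*, and write $b_{js}=b_{ij}(k)$, $x_{js}=x_{ij}(t_k^+)$ and $P_s=1+\sum_jb_{js}$. The *stake* $w_{js}\in[0,N]$ is the marginal value of $x_{js}$ to player $j$. With $D(k)=\mathrm{diag}(1/P_{(i,k)})$, the stakes satisfy

$$\boldsymbol w_j(k)=\Phi_{k+1}'\big(\boldsymbol\rho_j(k+1)+D(k+1)\boldsymbol w_j(k+1)\big),\tag{3}$$

where the last term is absent for $k=K$. Then $\partial U_j/\partial b_{js}=r_{js}-\lambda_j$, where

$$r_{js}=w_{js}(1-x_{js})/P_s.\tag{4}$$

**Theorem 1.** *Every game with payoffs (2) has an open-loop equilibrium, and finding an $\epsilon$-equilibrium is in PPAD.*

*Proof.* By [9, Lemma 3], $x_{il}(t_k)$ is convex in the investments of the players other than $l$. Hence $x_{ij}=1-\sum_{l\ne j}x_{il}$ is concave in $\boldsymbol b_j$, and so is $U_j$. Player $j$ can therefore gain at most

$$\Psi_j(\boldsymbol b)=\max_{\hat{\boldsymbol b}_j\text{ feasible}}\ \sum_s(r_{js}-\lambda_j)(\hat b_{js}-b_{js}).\tag{5}$$

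Consider the map in which every player takes one projected gradient step. It has a fixed point by Brouwer's theorem, and every $\Psi_j$ vanishes there. A point that the map moves by at most $\epsilon/\mathrm{poly}(N)$ has $\Psi_j\le\epsilon$. After the $\Phi_k$ are replaced by accurate rational stochastic approximations, the map is polynomial-time computable and has a polynomial Lipschitz constant. Finding an almost fixed point of such a map is in PPAD [15]. ∎

## III. Two-Player Equilibrium Strategies with Nearly Common Values

Let $H=-\partial\boldsymbol r/\partial\boldsymbol b$. Monotonicity asks for one constant weight per player that makes the quadratic form of $H$ nonnegative. We instead let the weight depend on the slot and on the profile. For two players, let $\Lambda$ be the diagonal matrix with entries

$$\Lambda_{js}=\frac{x_{2s}w_{1s}+x_{1s}w_{2s}}{w_{js}},\tag{6}$$

and $\Lambda_{js}=1$ if both stakes vanish.

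**Theorem 2.** *Consider a two-player $\delta$-aligned game with $\delta\le1/(3\sqrt K)$. For any network, initial opinions, prices and budgets, an $\epsilon$-equilibrium can be computed in time polynomial in $N$ and $1/\epsilon$.*

*Proof.* By Lemma 1 in Appendix I, $\boldsymbol d'\Lambda H\boldsymbol d\ge0$ for every $\boldsymbol d$ and every positive profile. The entries of $\Lambda$ lie in $[3/4,4/3]$.

Assume $\epsilon\le1$, and put $\tau=\epsilon/(2nK)$ and $\bar p=2N^4$. For $\alpha\in[0,1]$ and $p_j\in[\lambda_j,\bar p]$, consider the following system in $\boldsymbol b>0$:

$$p_j-\alpha r_{js}(\boldsymbol b)-\tau/b_{js}=0\qquad\forall j,s.\tag{7}$$

Since $0\le b_{js}r_{js}\le N$, every solution satisfies

$$\tau/\bar p\le b_{js}\le(N+1)/p_j\le2N^2.\tag{8}$$

The Jacobian of (7) is $J=\alpha H+\mathrm{diag}(\tau/b_{js}^2)$. At a solution,

$$\tfrac43\|\boldsymbol d\|\,\|J\boldsymbol d\|\ge\boldsymbol d'\Lambda J\boldsymbol d\ge\frac{3\tau}{16N^4}\|\boldsymbol d\|^2,$$

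so $\|J^{-1}\|\le8N^4/\tau$. By (8) and the implicit function theorem, the number of solutions is finite and locally constant in $(\alpha,\boldsymbol p)$. For $\alpha=0$ the only solution is $b_{js}=\tau/p_j$. Thus (7) always has exactly one solution $\boldsymbol b(\alpha,\boldsymbol p)$.

The first and second derivatives of $\boldsymbol r$ are polynomially bounded. Indeed, the matrices in the recursions are substochastic, and each investment enters through a single jump (1), whose denominator is at least one. It follows that $\boldsymbol b(\alpha,\boldsymbol p)$ has Lipschitz constant $\mathrm{poly}(N/\epsilon)$. It also follows that Newton's method converges quadratically to it from any point within distance $1/\mathrm{poly}(N/\epsilon)$. We can therefore compute $\boldsymbol b(1,\boldsymbol p)$ to any inverse-polynomial accuracy by raising $\alpha$ from $0$ to $1$ in polynomially many steps, with Newton corrections in polynomial precision.

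It remains to choose $\boldsymbol p$. Let $S_j(\boldsymbol p)=\sum_sb_{js}(1,\boldsymbol p)$. By (8), $S_j\le\beta_j$ whenever $p_j=\bar p$. Apply Brouwer's theorem to the map $p_j\mapsto p_j+S_j(\boldsymbol p)-\beta_j$, truncated to $[\lambda_j,\bar p]$. This gives a point $\boldsymbol p^*$ with $S_j\le\beta_j$ and $(p_j^*-\lambda_j)(\beta_j-S_j)=0$. Substituting (7) into (5),

$$\Psi_j(\boldsymbol b(1,\boldsymbol p^*))\le(p^*_j-\lambda_j)(\beta_j-S_j)+nK\tau=\epsilon/2.$$

Now search a two-dimensional grid of vectors $\boldsymbol p$ with inverse-polynomial mesh. At each grid point, compute $\boldsymbol b(1,\boldsymbol p)$, project it onto the budget sets, and evaluate $\max_j\Psi_j$. All these maps have polynomial Lipschitz constants, so the grid point nearest to $\boldsymbol p^*$ gives a value of at most $3\epsilon/4$. The best profile found is thus an $\epsilon$-equilibrium. ∎

**Remark 1.** Suppose in addition that all initial opinions and terminal values are positive, and that the budgets are too large to bind. By Lemma 1, $\Lambda H$ is then positive definite, so $H$ is a P-matrix on the whole orthant. A map whose Jacobian is a P-matrix on a rectangle is a P-function [16], and its complementarity problem has at most one solution. In this case the equilibrium is unique.

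### A. A Numerical Example

Take $K=1$ and two isolated individuals who initially support only player 2. Let their terminal values be $(1,1)$ for player 1 and $(1,1.2)$ for player 2. At $\boldsymbol b=0$, the block of $H$ for an individual with stakes $w_1,w_2$ is

$$\begin{bmatrix}2w_1&w_1\\-w_2&0\end{bmatrix}.$$

Row weights $c_1,c_2>0$ make its quadratic form nonnegative only if $c_1w_1=c_2w_2$. This cannot hold for both individuals, so no constant weights make the game monotone. The same is true with $1+\delta$ in place of $1.2$, for any $\delta>0$. The weights (6) are $(1,1)$ for the first individual and $(1,5/6)$ for the second, and they cancel the cross terms in both blocks.

## IV. Hardness Beyond the Threshold

**Theorem 3.** *There is an absolute constant $C$ such that, for every fixed $K\ge2$ and $\delta\ge C/\sqrt K$, there is an $\epsilon>0$ for which finding an $\epsilon$-equilibrium of a two-player $\delta$-aligned game with $K$ campaigns is PPAD-complete. This holds for networks of bounded degree and budgets that do not bind.*

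Here $\epsilon$ refers to the payoffs (2), which are of order $n$ in the instances constructed below.

*Proof.* Membership follows from Theorem 1.

*The source problem.* A Pure-Circuit instance asks for an assignment of $0$, $1$ or $\bot$ to its nodes that satisfies gates of three kinds.

- COPY reproduces an input that is in $\{0,1\}$.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- PURIFY has two outputs, at least one of which is in $\{0,1\}$. Both equal the input if it is in $\{0,1\}$.

The problem is PPAD-complete even if each node is the output of exactly one gate and the input of exactly one gate [13, Cor. 2.3].

Give each node $A$ a real variable $\Delta_A$ and an affine form $f_A$ in the variables of its inputs. The form is $\Delta_B$ for COPY and $-1-\Delta_B-\Delta_{B'}$ for NOR. The two outputs of PURIFY get $\Delta_B-\frac12$ and $\Delta_B+\frac12$. Let $c_A$ be the constant term of $f_A$. Each variable occurs in at most two forms. Suppose that, for every $A$,

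$$|\Delta_A|\le1.1,\qquad f_A\ge\tfrac14\Rightarrow\Delta_A\ge0.9,\qquad f_A\le-\tfrac14\Rightarrow\Delta_A\le-0.9.\tag{9}$$

Read $\Delta_A\ge0.9$ as $1$, $\Delta_A\le-0.9$ as $0$, and anything else as $\bot$. This satisfies all the gates, so it suffices to build a game that enforces (9).

*Parameters.* Let $C_0$ be a large absolute integer constant and let $\ell=\lfloor\sqrt{K/2}\rfloor$. Set

$$M=\ell^2,\quad\theta=\frac M{M+1},\quad\kappa=1+\frac{C_0}{\ell},\quad R_1=\frac1\kappa,\quad R_2=\frac1{\kappa^{3}},$$

$$a=\frac1{C_0M},\quad\omega_1=\frac1{2\kappa},\quad\omega_2=\frac1{2\ell},\quad\Gamma=\frac a{1-\theta^2(1-a)^2},$$

$$G=\frac{\omega_2}2\big[(R_1-R_2)\Gamma-(R_1+R_2)a\big],\qquad\Omega=a\omega_1G.$$

Choose positive rationals $q-1$, $\zeta$ and $\eta$ sufficiently small, in this order. None of them depends on the circuit. The prices are $\lambda_1=1$ and $\lambda_2=\eta$. We describe an opinion by its *level* $z=(1-x_{i2})/\eta$.

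*Timing.* Each individual is either a *source*, who listens only to itself, or a *follower*, who listens only to sources. There are two bursts of $M$ campaigns. The values of sources are collected at $t_{M+1}$ and those of followers at $t_{2M+1}$. Any further campaigns have no effect on these values.

The gap $t_{M+1}-t_M$ is long and all other gaps are short. We call the limit the *ideal game*. In it, the first burst acts on the sources, each follower then adopts the weighted average of its sources, and the second burst acts on the followers. The followers' initial opinions are arbitrary.

*Individuals.* A follower $i$ of *type* $R(i)$ has value $R(i)q^{M+1}$ for player 1 and $q^{M+1}$ for player 2.

For each node $A$ there are two sources $A^+$ and $A^-$, called *seeds*, with initial level $1$. There is also an *anchor*, a follower of type $R_1$ who listens equally to the two seeds. Let $z_{A^\pm}$ be their levels after the first burst and let $\bar z_A$ be the average. We define

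$$\Delta_A=(z_{A^+}-z_{A^-})/(2\zeta).$$

For each variable term of $f_A$ there is a *link* into $A$. Its input seed is $\sigma=B^+$ for a term $-\Delta_B$, and $\sigma=B^-$ for a term $+\Delta_B$. A link has two sources, called *hubs*, each with initial level $q^M$, value $R_1qa$ for player 1 and value $qa$ for player 2. It also has two followers, of types $R_1$ and $R_2$. If $h$ is the average level of the two hubs after the first burst, the followers' listening weights are given by their incoming levels

$$\begin{aligned}y_1&=(1-a)h+a\big[(1-\omega_1)\bar z_A+\omega_1z_{A^+}\big],\\y_2&=(1-a)h+a\big[(1-\omega_1-\omega_2)\bar z_A+\omega_1z_{A^-}+\omega_2z_\sigma\big].\end{aligned}\tag{10}$$

It remains to give the values of a seed $A^\pm$. Let $\nu_i$ be the weight that follower $i$ puts on it, so that $\nu=\sum_i\nu_i\in[\frac12,\frac23]$. Put $Y_i^0=1$ for anchors and $Y_i^0=\Gamma$ for link followers. The seed has value $(1-\nu)/\kappa$ for player 2. Its value for player 1 is

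$$1\pm\tfrac12q\theta\zeta\Omega c_A-q\sum_i\nu_iR(i)\,(1-\theta\zeta Y_i^0).\tag{11}$$

*Alignment.* As $q\to1$ and $\zeta\to0$, the ratio of player 1's value to player 2's value at a seed tends to a number between $\kappa$ and

$$\kappa\,\frac{1-\nu\kappa^{-3}}{1-\nu}\le\kappa(3-2\kappa^{-3})<\kappa^7.$$

All other ratios are $R_1$ or $R_2$. The game is therefore $(\kappa^7-1)$-aligned. Moreover, $\kappa^7-1\le(1+C_0)^7/\ell\le C/\sqrt K$ with $C=3(1+C_0)^7$.

*Correctness.* Take $\epsilon\le1$ and $\beta_j=1+(1+\sum_{i,k}\rho_{ij}(k))/\lambda_j$. Investing nothing gives a nonnegative payoff, so every $\epsilon$-equilibrium leaves at least one unit of each budget unspent. Withdrawing one investment loses at most its stake, so $\lambda_jb_{js}\le w_{js}+1$. This bound is independent of the circuit.

We claim that (9) holds at every $\epsilon$-equilibrium once $\epsilon$, the short gaps and the reciprocal of the long gap are small enough constants. Otherwise, there is a sequence of instances in which these quantities tend to zero and some node $A$ violates (9). A neighborhood of $A$ of any fixed radius has only finitely many possible forms. We may thus pass to a subsequence on which the neighborhood is the same and the investments in it converge.

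In the limit, no small change of a single investment near $A$ is profitable in the ideal game. Hence the first-order conditions

$$r_{js}\le\lambda_j,\quad\text{with equality if }b_{js}>0,\tag{12}$$

hold there. By Lemma 2 in Appendix I, they imply (9) at $A$ with $1.05$ and $0.95$ in place of $1.1$ and $0.9$. This is a contradiction. The construction takes polynomial time, which completes the proof. ∎

The bursts are needed only to make the two seeds of a node react differently to the same signal. With a third player, this can be arranged by giving the seeds different owners.

**Theorem 4.** *For every fixed $m\ge3$, $K\ge2$ and $\delta>0$, there is an $\epsilon>0$ for which finding an $\epsilon$-equilibrium of an $m$-player $\delta$-aligned game with $K$ campaigns is PPAD-complete.*

*Proof.* We modify the preceding construction. Take $M=1$, $\theta=\frac12$, and a rational $\kappa>1$ with $\kappa^{10}\le1+\delta$. Keep $R_1=1/\kappa$ and $R_2=1/\kappa^3$, and set

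$$\omega=\frac{R_1-R_2}{C_0},\qquad\Gamma=a=\frac\omega{C_0},\qquad\Omega=\frac{a^2\omega(1-\omega)(R_1-R_2)}2.$$

Players 1 and 3 have price $1$, and player 2 has price $\eta$. Levels are defined as before, and players 1 and 3 split the initial support not held by player 2. Any further players have no initial support, the values of player 2, and prices above all their stakes, so they do not invest under (12).

Every follower has value $q^2$ for player 2. An anchor has value $R_1q^2$ for players 1 and 3. A link now consists of one source with level $1$ and no value, and one follower with incoming level

$$y=(1-a)h+a\big[(1-\omega)\bar z_A+\omega z_\sigma\big],\tag{13}$$

where $h$ is the level of that source. This follower has value $R_1q^2$ for player 1 and $R_2q^2$ for player 3.

Player 1 *owns* every $A^+$ and player 3 owns every $A^-$. A seed has value (11) for its owner, where $R(i)q^2$ is now the owner's value for follower $i$. It has value $(1-\nu)/\kappa$ for the other players.

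As before, each player's values lie between $\kappa^{-3}$ and $\kappa^7$ times those of player 2, so the game is $\delta$-aligned. The correctness argument of Theorem 3 now applies, with Lemma 3 in place of Lemma 2. ∎

## V. Conclusions

We studied how far the common-value assumption can be relaxed in the dynamic influence maximization game with linear utilities. For two players, equilibrium computation passes from tractable to PPAD-complete when the values differ by a relative amount of order $1/\sqrt K$. For three players and at least two campaigns, any positive difference allows hard instances.

Our hard instances use directed networks and very unequal prices, and it would be interesting to know whether either can be avoided. Other open questions are the best constant in the threshold, and whether a decentralized learning rule converges throughout the tractable range.

## References

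[1] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[2] V. S. Varma, I.-C. Morărescu, S. Lasaulce, and S. Martin, "Marketing resource allocation in duopolies over social networks," *IEEE Control Systems Letters*, vol. 2, no. 4, 2018.

[3] F. Christia et al., "Scalable equilibrium computation in multi-agent influence games on networks," in *Proc. AAAI*, 2021.

[4] V. S. Varma, S. Lasaulce, J. Mounthanyvong, and I.-C. Morărescu, "Allocating marketing resources over social networks: A long-term analysis," arXiv:2011.09268.

[5] M. Bastopcu, S. R. Etesami, and T. Başar, "Online and offline dynamic influence maximization games over social networks," arXiv:2309.14317.

[6] M. Bichler and A. Ghosh, "The complexity of multiplayer Colonel Blotto games with player-specific values," arXiv:2609.30019.

[7] V. Pollatos and A. Kontogiannis, "The complexity of computing Nash equilibria in Colonel Blotto games," arXiv:2610.05956.

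[8] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931.

[9] S. R. Etesami, "Open-loop equilibrium strategies for dynamic influence maximization game over social networks," arXiv:2107.05138.

[10] E. Even-Dar, Y. Mansour, and U. Nadav, "On the convergence of regret minimization dynamics in concave games," in *Proc. STOC*, 2009.

[11] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $n$-person games," *Econometrica*, vol. 33, 1965.

[12] M. Kojima, N. Megiddo, and T. Noma, "Homotopy continuation methods for nonlinear complementarity problems," *Mathematics of Operations Research*, vol. 16, 1991.

[13] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," arXiv:2209.15149.

[14] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *Journal of the ACM*, vol. 56, 2009.

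[15] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM Journal on Computing*, vol. 39, 2010.

[16] J. Moré and W. Rheinboldt, "On P- and S-functions and related classes of $n$-dimensional nonlinear mappings," *Linear Algebra and its Applications*, vol. 6, 1973.

## Appendix I

We first prove the inequality used in Theorem 2, and then analyze the two constructions of Section IV.

**Lemma 1.** *Consider a two-player $\delta$-aligned game with $\delta\le1/(3\sqrt K)$, and a profile $\boldsymbol b\ge0$ at which every $x_{js}$ is positive. Then, for all $\boldsymbol d$,*

$$\boldsymbol d'\Lambda H\boldsymbol d\ge\frac12\sum_{j,s}w_{js}(1-x_{js})\frac{d_{js}^2}{P_s^2}.$$

*Proof.* Write $x_s=x_{1s}$, $u_s=d_{1s}/P_s$, $v_s=d_{2s}/P_s$ and $\mu_{js}=w_{js}(1-x_{js})$. If one stake at a slot vanishes, then both vanish identically in $\boldsymbol b$. Such slots contribute nothing and are skipped. We drop the index $s$ when no confusion can arise.

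*Step 1: Paths.* A *path* is a sequence $\gamma=((i_f,f),\dots,(i_k,k))$ of slots at consecutive campaigns. Its weight for player $j$ is

$$\mu_j(\gamma)=c_j(i_f,f)\cdot\prod_{s\in\gamma}\frac1{P_s}\cdot\prod_{l=f+1}^k(\Phi_l)_{i_li_{l-1}}\cdot\big(\Phi_{k+1}'\boldsymbol\rho_j(k+1)\big)_{i_k}.$$

Here $c_j(s)$ is the investment of $j$'s rival at $s$. If $s$ belongs to the first campaign, we add that individual's opinion about the rival at time $t_1$.

Cut a path through $s$ just after the factor $1/P_s$, into a *head*, which contains $s$, and a *tail*. By (1), the heads have total weight $1-x_{js}$. By (3), the tails have total weight $w_{js}$. Hence the paths through $s$ have total weight $\mu_{js}$, and head and tail are independent given $s$. By alignment, the two players' normalized tail distributions differ by a factor of at most $(1+\delta)^2$.

For a path or part of one, let $u(\cdot)$ and $v(\cdot)$ denote sums over its slots. At slot $s$, let $\hat u$ be the mean of $u(\text{head})$ under player 1's weights, and let $\hat v$ be the mean of $v(\text{head})$ under player 2's weights. Let $\mathbb E_j$ denote the mean over tails under player $j$'s weights. Define

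$$u^{(j)}=\hat u+\mathbb E_ju(\text{tail}),\qquad v^{(j)}=\hat v+\mathbb E_jv(\text{tail}),$$

$$\mathcal D=\sum_s(\mu_{1s}u_s^2+\mu_{2s}v_s^2),\qquad\mathcal P=\sum_\gamma\big(\mu_1(\gamma)u(\gamma)^2+\mu_2(\gamma)v(\gamma)^2\big).$$

*Step 2: The unweighted form.* A player's own investments enter its path weights only through the factors $1/P_s$. In the direction $\boldsymbol d$, the derivative of $x_s$ is therefore $(1-x)\hat u-x\hat v$. The derivative of $\log w_{js}$ is $-\mathbb E_j[u(\text{tail})+v(\text{tail})]$. Let $g_{js}$ be the derivative of $-\log r_{js}$. By (4),

$$g_1=u^{(1)}+u+v+\mathbb E_1v(\text{tail})-\frac{x}{1-x}\hat v.\tag{14}$$

This and the symmetric formula for player 2 can be rewritten as

$$g_1=u^{(1)}+v^{(1)}+u+v-\frac{\hat v}{1-x},\qquad g_2=u^{(2)}+v^{(2)}+u+v-\frac{\hat u}x.\tag{15}$$

Exchanging the order of summation gives $\sum_s\mu_{1s}u_su_s^{(1)}=\sum_\gamma\mu_1(\gamma)u(\gamma)^2$. It also gives

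$$\sum_s\mu_{1s}u_s\big(v_s+\mathbb E_1v(\text{tail})\big)=\sum_s\mu_{1s}v_s\hat u_s,$$

because both sides sum $\mu_1(\gamma)u_sv_{s'}$ over all paths and all pairs of slots $s,s'\in\gamma$ with $s$ no later than $s'$. Multiply (14) by $\mu_{1s}u_s$, sum over $s$, and add the symmetric expression for player 2. We obtain

$$\boldsymbol d'H\boldsymbol d=\mathcal D+\mathcal P+\sum_s(w_1-w_2)\big[(1-x)v\hat u-xu\hat v\big].\tag{16}$$

*Step 3: Cancellation.* By (6),

$$\Lambda_1\mu_1=\mu_1-(w_1-w_2)x(1-x),\qquad\Lambda_2\mu_2=\mu_2+(w_1-w_2)x(1-x).$$

Hence

$$\boldsymbol d'\Lambda H\boldsymbol d=\boldsymbol d'H\boldsymbol d+\sum_s(w_1-w_2)x(1-x)(vg_2-ug_1).$$

When we substitute (15), its last terms cancel the sum in (16) exactly. This leaves

$$\boldsymbol d'\Lambda H\boldsymbol d=\mathcal D+\mathcal P+\sum_s(w_1-w_2)x(1-x)\Big[v(u^{(2)}+v^{(2)})-u(u^{(1)}+v^{(1)})+v^2-u^2\Big].\tag{17}$$

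*Step 4: The remainder.* Let $e_s=|w_1-w_2|\,x(1-x)$. Alignment gives $e_s\le\delta\min(\mu_{1s},\mu_{2s})$, so $\sum_se_s(u^2+v^2)\le\delta\mathcal D$.

A path has at most $K$ slots. Jensen's inequality and the comparison of tail distributions therefore give

$$\sum_s\mu_{1s}\big[(u^{(1)})^2+(u^{(2)})^2\big]\le\big(1+(1+\delta)^2\big)K\sum_\gamma\mu_1(\gamma)u(\gamma)^2.$$

The same bound holds for $v$ with player 2's weights. Since $\delta\le1/3$,

$$\sum_se_s\big[(u^{(1)}+v^{(1)})^2+(u^{(2)}+v^{(2)})^2\big]\le6\delta K\mathcal P.$$

By the Cauchy–Schwarz inequality, the absolute value of the sum in (17) is at most

$$\delta\mathcal D+\delta\sqrt{6K\mathcal D\mathcal P}\le\tfrac13\mathcal D+2\sqrt{\mathcal D\mathcal P/6}\le\tfrac12\mathcal D+\mathcal P.$$

Thus $\boldsymbol d'\Lambda H\boldsymbol d\ge\mathcal D/2$. ∎

**Lemma 2.** *In the ideal game of Theorem 3, suppose that (12) holds at the seeds, anchors and incident links of all nodes within distance three of $A$ in the circuit. Then (9) holds at $A$ with $1.05$ and $0.95$ in place of $1.1$ and $0.9$.*

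*Proof.* Constants in $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a term that vanishes as $\zeta\to0$ and $\eta/\zeta\to0$ with the other parameters fixed. For an individual, $w_j$ denotes the stake at the end of its burst; stakes at earlier slots of the burst are no larger. For player 2, condition (12) reads $w_{2s}z_s\le P_s$, with equality if it invests.

*Step 1: Seeds.* For $q$ close to $1$, player 2's stake at a seed is at most $(1-\nu)/\kappa+\nu q^{M+1}\le\bar w$, for a constant $\bar w<1$. The level can fall only at a slot where player 2 invests, and after such a slot it is at least $1/\bar w$. Hence the final level satisfies $z\ge1$. Moreover,

$$z>1\ \Rightarrow\ w_1\ge1,\qquad z<\min(2,1/\bar w)\ \Rightarrow\ w_1\le1+O(\eta).\tag{18}$$

The first implication holds because player 1 must have invested. In the second, player 2 has not invested, so each $P_s$ is $1+O(\eta)$, and (12) at the last slot gives the bound.

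*Step 2: Followers and hubs.* Here player 1's stake is at most $R_1q^{M+1}<1$, so it does not invest. The product $w_{2s}z_s$ is then constant through the burst. All slots of the burst therefore have the same denominator

$$P=\max(1,w_2z_{\rm out})=\max\big(1,(w_2z_{\rm in})^{1/(M+1)}\big),\qquad z_{\rm out}=z_{\rm in}P^{-M}.$$

A follower with incoming level $y$ thus passes back the stake $\min(q^{M+1},qy^{-\theta})$ for player 2, and $R(i)$ times this for player 1.

The two hubs of a link have equal stakes, so both end at level $h$, with $P=qh^{-1/M}$. If $h<1$, then $P>q$. But Step 1 and (10) then give $y_1,y_2\ge h$, and so

$$w_2h\le q\big(ah+(1-a)h^{1-\theta}\big)<q,$$

a contradiction. Hence $h\ge1$, and every follower has $y\ge1$. The hubs' condition becomes

$$h^{1/\theta}\Big[a+\tfrac{1-a}2\big(y_1^{-\theta}+y_2^{-\theta}\big)\Big]\le1,\quad\text{with equality unless }h=q^M.\tag{19}$$

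By (11), player 1's stake at a seed is

$$w_1(A^\pm)=1\pm\tfrac12q\theta\zeta\Omega c_A+q\sum_i\nu_iR(i)\big(y_i^{-\theta}-1+\theta\zeta Y_i^0\big).\tag{20}$$

*Step 3: Parameter bounds.* We have $a/\Gamma=1-\theta^2(1-a)^2$, so for large $C_0$,

$$\frac1{M+1}\le\frac a\Gamma\le\min\Big(0.8,\frac3M\Big).$$

In particular $\Gamma\le1$. Also $(R_1+R_2)/(R_1-R_2)\le1+\ell/C_0$ and $R_1-R_2\ge C_0/(\kappa^2\ell)$. It follows that $(R_1+R_2)a\le0.9(R_1-R_2)\Gamma$, and

$$G\ge\frac{(R_1-R_2)\Gamma}{40\ell}\ge\frac{C_0\Gamma}{40\kappa^2M},\qquad0<\Omega\le aR_1.\tag{21}$$

*Step 4: The average of each pair is pinned.* Write $z_\sigma=1+\zeta X_\sigma$, $\bar z_A=1+\zeta\bar X_A$ and $y_i=1+\zeta Y_i$. Then $X_{A^\pm}=\bar X_A\pm\Delta_A\ge0$.

Since $y_i\ge1$, the offset and the link followers contribute at most $q\theta\zeta\,O(aR_1)$ to (20). If $\bar z_A>1$, then one of the two seeds has $w_1\ge1$ by (18). The anchor term in (20) then forces $\bar z_A^{-\theta}\ge1-\theta\zeta(1+O(a))$. Thus $\bar X_A\le1+O(a)$ for small $\zeta$. The same bound holds at all nodes within distance two of $A$.

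With (10) substituted, the left side of (19) has a positive derivative in $h$. It equals $1$ when $h$ and all seed levels equal $1$. For small $\zeta$, equality therefore holds in (19), and the implicit function theorem applies. Put $\bar Y=(Y_1+Y_2)/2$ and $\xi=X_\sigma-\bar X_A$ for a link into $A$. Linearizing (19) and averaging (10), we get

$$\frac{h-1}\zeta=\theta^2(1-a)\bar Y+o(1),\qquad\bar Y=(1-a)\frac{h-1}\zeta+a\Big(\bar X_A+\frac{\omega_2\xi}2\Big).$$

Solving for $\bar Y$, and using (10) for the difference $Y_1-Y_2$,

$$Y_{1,2}=\Gamma\Big(\bar X_A+\frac{\omega_2\xi}2\Big)\pm a\Big(\omega_1\Delta_A-\frac{\omega_2\xi}2\Big)+o(1).\tag{22}$$

The corresponding formula holds for every link incident to $A$ or to one of its neighbors. In particular $Y_i=O(1)$, and (20) becomes

$$w_1(A^\pm)=1+q\theta\zeta\big[\tfrac12R_1(1-\bar X_A)+O(aR_1)+o(1)\big].$$

The second implication in (18) now gives $\bar X_A\ge1-O(a)$. Hence $\bar X_A=1+O(a)$, and likewise at the neighbors of $A$. This yields $|\Delta_A|\le\bar X_A\le1.05$. By the choice of input seeds, it also yields

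$$c_A-\sum_{\text{links into }A}\xi=f_A+O(a).\tag{23}$$

*Step 5: The difference of the stakes.* We evaluate $(w_1(A^+)-w_1(A^-))/(q\theta\zeta)$ from (20), up to $o(1)$. The offset contributes $\Omega c_A$, and the anchor cancels. By (10) and (22), a link into $A$ contributes

$$-a\omega_1\Big[G\xi+(R_1-R_2)\Gamma(\bar X_A-1)+(R_1+R_2)a\omega_1\Delta_A\Big].$$

By (21), the second term in the bracket is $O(\ell aG)=O(G/C_0)$. The third term is $O(a/\kappa^2)=O(\Gamma/(\kappa^2M))=O(G/C_0)$.

A link whose input is a seed of $A$ contributes $\pm a\omega_2R_2(Y_2-\Gamma)$. Here $Y_2-\Gamma=O(\Gamma/\ell)$ by (22), and $\omega_2R_2=\omega_1/(\kappa^2\ell)$. This contribution is therefore $O(\Omega/C_0)$. Combining these estimates with (23),

$$w_1(A^+)-w_1(A^-)=q\theta\zeta\Omega\big[f_A+O(1/C_0)+o(1)\big].\tag{24}$$

Suppose that $f_A\ge1/4$. The right side of (24) is then at least $q\theta\zeta\Omega/8$. Since $w_1(A^+)\le1+O(\eta)$, we get $w_1(A^-)<1$ for small $\eta$. By (18), $X_{A^-}=0$, and so $\Delta_A=\bar X_A\ge0.95$. The case $f_A\le-1/4$ is symmetric. ∎

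**Lemma 3.** *The statement of Lemma 2 also holds for the ideal game of Theorem 4.*

*Proof.* At a seed, every player other than the owner has stake at most $\bar w<1$. Hence only the owner and player 2 can invest there, and Step 1 of Lemma 2 holds with the owner's stake $w$ in place of $w_1$.

Players 1 and 3 do not invest in followers, because $R_1q^2<1$. At the source of a link, all stakes are at most $(1-a)q^2<1$. Nobody invests there, so $h=1$. Thus all followers have $y\ge1$, and (20) holds for the owner's stake.

By (13), formula (22) is replaced by $Y=a(\bar X_A+\omega\xi)$. Since $\Omega\le aR_1$, the argument of Step 4 again gives $\bar X=1+O(a)$ at $A$ and its neighbors, as well as (23).

Now consider $(w(A^+)-w(A^-))/(q\theta\zeta)$, up to $o(1)$. The anchor cancels because the two owners value it equally. A link into $A$ contributes

$$-\tfrac12a(1-\omega)(R_1-R_2)(Y-a)=-\Omega\big[\xi+O(a/\omega)\big],$$

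and $a/\omega=1/C_0$. A link whose input is a seed of $A$ contributes at most $a\omega|Y-a|=O(a^2\omega^2)=O(\Omega/C_0)$ in absolute value. Therefore (24) holds for the owners' stakes, and the last paragraph of the proof of Lemma 2 gives the conclusion. ∎
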